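# A Short Proof of the Geometrical Convergence of the Gibbs Sampler in R^d

Claude

*Autonomous unpublished manuscript*

Hwang and Sheu proved that the systematic scan Gibbs sampler is geometrically recurrent, and converges exponentially from every initial point, when the target density is a bounded perturbation of $\exp(-V)$ and the Hessian of $V$ lies between two positive multiples of the identity. We derive their theorem from one pointwise bound on the transition density, obtained by multiplying the densities of the forward and the backward sweep. Apart from calculus, the convergence proof needs only the compactness of an integral operator with a square integrable kernel.

AMS subject classifications: 60J05, 60J22, 65C05.

Key words and phrases: Gibbs sampler, systematic scan, geometrical convergence, geometrical recurrence, time reversal, Hilbert–Schmidt operator.

## 1. INTRODUCTION

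The Gibbs sampler simulates a distribution $\mu$ on $R^d$ by redrawing the coordinates in turn from their conditional distributions. A basic question is whether the resulting chain approaches $\mu$ at an exponential rate.

The Gaussian case was treated in [3] and its bounded perturbations in [1, 2]. Hwang and Sheu [9, Theorem 3.5 and the remark following it] allowed any density within constant factors of $\exp(-V)$, where $\alpha_1 I\leqslant\nabla^2V\leqslant\alpha_2I$ and $\alpha_1>0$. They showed that the return time of the last $d-1$ coordinates to a large ball has an exponential moment, and that

$$\|P^n(X,\cdot)-\mu\|_{\mathrm{var}}\to0$$

exponentially for every $X$. Their proof writes a sweep as coordinatewise minimization plus noise, shows that the minimization contracts the potential, builds an exponential supermartingale, and then invokes the ergodic theory of Harris chains [12].

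Later work offers other routes. For the random scan and an unperturbed density, Ascolani, Lavenant and Zanella [4] prove a sharp contraction of entropy by triangular transport maps and an approximation argument; see also [13]. The resulting spectral gap survives bounded perturbations, and it passes to the systematic scan by estimates for products of projections [6, 7, 10]. This is the shortest route that we can assemble from the literature, and it still leaves point initial conditions and return times to be treated. Goyal, Deligiannidis and Kantas [8] bound the conductance of the lazy systematic scan by combining a Poincaré inequality, isoperimetry and a coupling. These methods give explicit rates. The theorem of [9] does not, and neither does the proof below.

Our proof rests on the following observation. Let $P(X,Y)$ be the density of a sweep from $X$ to $Y$, and $P^*(Y,X)$ that of the sweep which retraces the same path backward. The first is small unless $\partial_kV$ is moderate at the end of the $k$th segment of the path, for each $k$. The second is small unless $\partial_kV$ is moderate at the beginning of that segment. When both hold, convexity makes every segment short. Then $\nabla V(X)$ is moderate, and the whole path is near the minimum of $V$. In precise form,

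$$\sqrt{\frac{\mu(X)}{\mu(Y)}}\;P(X,Y)=\sqrt{P(X,Y)\,P^*(Y,X)}\leqslant Ce^{-c(|X|^2+|Y|^2)}.$$

Integrating this bound in $Y$ controls the return times. Integrating its square in both variables shows that $P$ is compact on $L^2(\mu)$, which gives the convergence. No minimization dynamics, ergodic theorem, transport map, functional inequality or comparison of scans is needed, and a bounded perturbation changes only the constants.

Several ingredients are borrowed. Square integrability of the kernel as a sufficient condition for geometrical convergence is due to Schervish and Carlin [16] and Liu, Wong and Kong [11], and Lemma 3.1 is a form of their criterion. That the backward sweep is the adjoint of the forward sweep is standard. The test function $\mu^{-1/2}$ was used for the Metropolis algorithm in [15]. Lemma 2.1 is a variant of the Gaussian comparison in [9, Lemma 2.3]. Estimating a gradient by the partial derivatives met along a sweep is familiar from coordinate descent; see the proof of [9, Lemma 3.3] and [5]. The contribution here is the displayed bound, which we have not found elsewhere. It shows that the criterion of [11, 16] always holds under the hypotheses of [9].

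Section 2 contains the assumptions and the bound, and Section 3 deduces the theorem. The Appendix records the terminology and the two textbook facts that are used.

## 2. ASSUMPTIONS AND PRELIMINARY ESTIMATES

Let $d\geqslant2$, and let $\mu$ denote both a probability distribution on $R^d$ and its Borel measurable density. The following conditions are in force throughout.

(A) $V\in C^2(R^d)$, and $\alpha_1I\leqslant\nabla^2V(X)\leqslant\alpha_2I$ for all $X$, where $\alpha_1,\alpha_2>0$.

(B) $c_1e^{-V(X)}\leqslant\mu(X)\leqslant c_2e^{-V(X)}$ for all $X$, where $c_1,c_2>0$.

As in [9], we place the minimum of $V$ at the origin and take $V(0)=0$. Then $\nabla V$ is $\alpha_2$-Lipschitz, $\nabla V(0)=0$ and $X\cdot\nabla V(X)\geqslant\alpha_1|X|^2$, so

$$\alpha_1|X|\leqslant|\nabla V(X)|\leqslant\alpha_2|X|.\tag{2.1}$$

The letters $C,c$ denote positive constants which depend only on $d,\alpha_1,\alpha_2,c_1,c_2$ and may change at each occurrence.

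Let $e_k$ be the $k$th unit vector. The conditional density of the $k$th coordinate given the others, evaluated at $U\in R^d$, is

$$p_k(U)=\frac{\mu(U)}{\int_R\mu(U+te_k)\,dt}.$$

A sweep from $X=(x_1,\dots,x_d)$ to $Y=(y_1,\dots,y_d)$ passes through the points

$$Y^{(k)}=(y_1,\dots,y_k,x_{k+1},\dots,x_d),\qquad Y^{(0)}=X,\quad Y^{(d)}=Y.$$

The Gibbs sampler, and the sampler which updates in the order $d,\dots,1$, have the respective transition densities

$$P(X,Y)=\prod_{k=1}^dp_k(Y^{(k)}),\qquad P^*(Y,X)=\prod_{k=1}^dp_k(Y^{(k-1)}).$$

Note that $P(X,Y)$ is positive and does not depend on $x_1$. The fractions $p_k(Y^{(k)})$ and $p_k(Y^{(k-1)})$ have the same denominator, so their ratio is $\mu(Y^{(k)})/\mu(Y^{(k-1)})$. Multiplying over $k$ gives

$$\mu(X)P(X,Y)=\mu(Y)P^*(Y,X).\tag{2.2}$$

Integration in $X$ shows that $\mu$ is invariant for $P$.

LEMMA 2.1. *For all $k$ and $U$,*

$$c\exp\left(-\frac{(\partial_kV(U))^2}{2\alpha_1}\right)\leqslant p_k(U)\leqslant C\exp\left(-\frac{(\partial_kV(U))^2}{2\alpha_2}\right).$$

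*Proof.* By (B), $1/p_k(U)$ is within a factor $c_2/c_1$ of $\int e^{V(U)-V(U+te_k)}\,dt$. With $g=\partial_kV(U)$, Taylor's formula gives

$$gt+\tfrac12\alpha_1t^2\leqslant V(U+te_k)-V(U)\leqslant gt+\tfrac12\alpha_2t^2.$$

Both bounds follow from $\int e^{-gt-\alpha t^2/2}\,dt=\sqrt{2\pi/\alpha}\;e^{g^2/(2\alpha)}$. ∎

LEMMA 2.2. *For all $X,Y\in R^d$,*

$$P(X,Y)\leqslant C\sqrt{\frac{\mu(Y)}{\mu(X)}}\;e^{-c(|X|^2+|Y|^2)}.\tag{2.3}$$

*Proof.* Define $a,b\in R^d$ by $a_k=\partial_kV(Y^{(k-1)})$ and $b_k=\partial_kV(Y^{(k)})$. By (2.2) and Lemma 2.1,

$$\frac{\mu(X)}{\mu(Y)}P(X,Y)^2=P(X,Y)P^*(Y,X)\leqslant C\exp\left(-\frac{|a|^2+|b|^2}{2\alpha_2}\right).$$

It therefore suffices to show that $|X|+|Y|\leqslant C(|a|+|b|)$.

Since $Y^{(k)}-Y^{(k-1)}=(y_k-x_k)e_k$ and $\partial_k^2V\geqslant\alpha_1$, we have $\alpha_1|y_k-x_k|\leqslant|b_k-a_k|$ for each $k$. Hence

$$\alpha_1|Y-X|\leqslant|a|+|b|.$$

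Also $|\partial_kV(X)-a_k|\leqslant\alpha_2|Y^{(k-1)}-X|\leqslant\alpha_2|Y-X|$, so (2.1) gives

$$\alpha_1|X|\leqslant|\nabla V(X)|\leqslant|a|+\sqrt d\,\alpha_2|Y-X|.$$

Thus $|Y-X|$ and $|X|$, and with them $|Y|$, are at most $C(|a|+|b|)$. ∎

## 3. GEOMETRICAL CONVERGENCE AND RECURRENCE OF THE GIBBS SAMPLER

Write $Pf(X)=\int P(X,Y)f(Y)\,dY$, and let $\|\cdot\|$ be the norm of the real space $L^2(\mu)$.

LEMMA 3.1. *There is $\rho\in(0,1)$, depending on $\mu$, such that $\|Pf\|\leqslant\rho\|f\|$ whenever $f\in L^2(\mu)$ and $\int f\,d\mu=0$.*

We prove this after the theorem. Split points of $R^d$ as $X=(x_1,Z)$ with $Z\in R^{d-1}$, and let $X^{(n)}=(x_1^{(n)},Z^{(n)})$ be the chain with transition density $P$. Its law from time 1 onward depends on the initial point only through $Z$, and we write $\Pr_Z$ and $E_Z$ accordingly. Put

$$\hat V(Z)=\min_{x_1}V(x_1,Z),\qquad S_q=\inf\{n\geqslant1;\ |Z^{(n)}|\leqslant q\}.$$

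THEOREM 3.2. *Assume* (A) *and* (B), *with $V(0)=\min V=0$. Then the following hold for all $X=(x_1,Z)$ and $n\geqslant1$.*

(i) *With $\rho<1$ as in Lemma 3.1,*

$$\|P^n(X,\cdot)-\mu\|_{\mathrm{var}}\leqslant Ce^{\hat V(Z)/2}\rho^{n-1}.$$

(ii) *For every $q>0$,*

$$\Pr\nolimits_Z\{S_q>n\}\leqslant Ce^{\hat V(Z)/2}\,(Ce^{-cq^2})^{n-1}.\tag{3.1}$$

*In particular, for any $\beta>0$ and all sufficiently large $q$,*

$$\sup_{|Z|\leqslant q}E_Z[e^{\beta S_q}]<\infty.\tag{3.2}$$

(iii) *The chain is Harris recurrent and geometrically recurrent.*

*Proof.* Let $h=\mu^{-1/2}$. None of the assertions depends on $x_1$, so we may choose $x_1$ to minimize $V(\cdot,Z)$. Then $h(X)\leqslant Ce^{\hat V(Z)/2}$ by (B).

(i) Let $|f|\leqslant1$ and $g=P^{n-1}(f-\int f\,d\mu)$. Since $P$ preserves $\mu$-means, Lemma 3.1 gives $\|g\|\leqslant\rho^{n-1}$. By (2.3) and the Cauchy–Schwarz inequality,

$$\left|P^nf(X)-\int f\,d\mu\right|=|Pg(X)|\leqslant Ch(X)\int e^{-c|Y|^2}|g(Y)|\sqrt{\mu(Y)}\,dY\leqslant Ch(X)\rho^{n-1}.$$

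Take the supremum over $f$.

(ii) Multiplying (2.3) by $h(Y)$ and integrating, we obtain

$$Ph(U)\leqslant Ce^{-c|U|^2}h(U),\qquad U\in R^d.$$

Let $m_n=E_Z[h(X^{(n)});\,S_q>n]$. Then $m_1\leqslant Ph(X)\leqslant Ch(X)$. For $n\geqslant1$ we have $|X^{(n)}|>q$ on $\{S_q>n\}$, so the Markov property gives

$$m_{n+1}\leqslant E_Z[Ph(X^{(n)});\,S_q>n]\leqslant Ce^{-cq^2}m_n.$$

Since $h\geqslant c_2^{-1/2}$, this proves (3.1). The function $\hat V(Z)\leqslant V(0,Z)$ is bounded on $\{|Z|\leqslant q\}$, so (3.2) follows as soon as $Ce^{-cq^2}<e^{-\beta}$.

(iii) Take $q$ so large that $Ce^{-cq^2}<e^{-1}$ in (3.1), and let $D=\{(x_1,Z);\ |Z|\leqslant q\}$. For any $X\in D$ and $k\geqslant1$ we have $|Y^{(k)}|^2\leqslant q^2+|Y|^2$. By (2.1) and the lower bound in Lemma 2.1,

$$P(X,Y)\geqslant c\,e^{-C(q^2+|Y|^2)},\qquad X\in D.\tag{3.3}$$

Thus $D$ is a small set. By (3.1), $S_q$ is almost surely finite from every initial point, so the chain visits $D$ infinitely often. If $B$ has positive Lebesgue measure, (3.3) bounds the probability of stepping from $D$ into $B$ away from zero. By Fact A3, $B$ is also visited infinitely often. This is Harris recurrence, and together with (3.2) for $\beta=1$ it is geometrical recurrence. ∎

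*Remark.* Parts (i)–(iii) contain all the assertions of [9, Theorem 3.5] and of the remark there on bounded perturbations. The convergence estimate in [9] has the factor $e^{\hat V(Z)}$, which (i) lowers to $e^{\hat V(Z)/2}$.

*Proof of Lemma 3.1.* With respect to $\mu$, the operator $P$ has the kernel $K(X,Y)=P(X,Y)/\mu(Y)$. By (2.3),

$$\iint K^2\,d\mu\,d\mu=\iint\frac{\mu(X)}{\mu(Y)}P(X,Y)^2\,dX\,dY<\infty.$$

So $P$ is compact by Fact A2. It maps the closed subspace of functions with mean zero into itself, and its norm on this subspace is attained at some $f$ with $\|f\|=1$. By the invariance of $\mu$,

$$1-\|Pf\|^2=\iint\bigl(f(Y)-Pf(X)\bigr)^2\,\mu(X)P(X,Y)\,dY\,dX.$$

As $\mu(X)P(X,Y)>0$, the right side can vanish only if $f$ is constant almost everywhere. That is impossible for a function with mean zero and norm one. Hence $\|Pf\|<1$, and any $\rho\in(\|Pf\|,1)$ will do. ∎

## APPENDIX

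The variational norm of a signed measure $\lambda$ is $\sup_{|f|\leqslant1}|\int f\,d\lambda|$, the supremum being over Borel functions. The recurrence terminology is that of [9, 12], specialized to a chain with a positive transition density on $R^d$. Such a chain is irreducible with respect to Lebesgue measure.

DEFINITION A1. A set $D$ of positive Lebesgue measure is *small* if there are $m\geqslant1$ and a nonzero measure $\nu$ with $P^m(X,\cdot)\geqslant\nu$ for all $X\in D$. The chain is *Harris recurrent* if, for each set of positive Lebesgue measure and each initial point, it almost surely visits that set infinitely often. It is *geometrically recurrent* if, in addition, the return time $S_D$ to some small set $D$ satisfies $\sup_{X\in D}E_X[r^{S_D}]<\infty$ for some $r>1$.

FACT A2 [14, Theorems VI.22 and VI.23]. *An integral operator on $L^2(\mu)$ whose kernel belongs to $L^2(\mu\otimes\mu)$ is compact.*

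A compact operator on a nonzero Hilbert space attains its norm at a unit vector. Indeed, a maximizing sequence in the unit ball has a weakly convergent subsequence, and the images of that subsequence converge in norm.

FACT A3 (Lévy's form of the Borel–Cantelli lemma [17, Section 12.15]). *Let $(\mathscr F_n)$ be a filtration and $A_n\in\mathscr F_n$. If $\sum_n\Pr(A_{n+1}\mid\mathscr F_n)=\infty$ almost surely, then almost surely infinitely many $A_n$ occur.*
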